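# Fact Checking Without a Model of the Spread: Optimal Competitive Ratios under Quadratic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Tabibian, Oh, Schölkopf and Gomez-Rodriguez schedule the fact checking of a story by controlling the intensity of a survival process under a quadratic loss. Their algorithm, CURB, reads the current estimated rate of misinformation and makes no forecast. We ask how close any rule that observes the story, but is not told its law, can come to the optimal policy that knows the law.

We answer this question for their quadratic running loss, without terminal penalty. Over all stories whose estimated rate is a supermartingale, the best competitive ratio is a constant given by an explicit differential equation. It lies between 13/12 and 9/8, and a simple rule attains it, whereas CURB has ratio 2. Over all stories whose conditional expected growth rate at age $t$ is at most $L/t$, the best ratio is $(2+o(1))L/\log L$ as $L\to\infty$. On this class CURB has ratio $(1/2+o(1))L$, and every rule chosen independently of $L$ has ratio $\Omega(L)$. The upper bounds need no Markov or parametric assumption. The lower bounds hold for the Hawkes cascades of the original model, cut off at an unknown lifetime.

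## 1 Introduction

A platform that sends flagged stories to fact checkers must act while those stories are still spreading. Kim et al. [1] model exposures by a Hawkes process, turn flags into a posterior rate of misinformation, and penalize the squares of this rate and of the fact checking intensity. Their algorithm, CURB, sets the intensity proportional to the rate.

The formula for CURB contains neither the reshare probability, nor the rate of future posts, nor the time horizon. This is attractive, because these quantities are hard to know for a new story. It also raises a question: *what is the least that one must lose by fact checking without a model of the spread?* Three difficulties stand in the way of an answer.

*— Unknown lifetime:* effort is wasted on a story that is about to disappear, and delay is costly for one that will last.

*— Unknown virality:* under a convex cost, an informed scheduler spreads its effort over the quiet period before a story takes off. An uninformed one cannot tell whether early growth will continue.

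*— An adaptive benchmark:* the informed optimum reacts to every flag and reshare, and in general has no closed form.

**Our approach.** We compare a rule with the informed optimum by the worst-case ratio of their expected costs. We classify stories by one number $L$, which bounds their conditional expected growth rate at age $t$ by $L/t$. Critical and subcritical cascades without later exogenous posts have $L=0$. If such a cascade instead has a nonincreasing reshare probability and its mean intensity peaks at $K$ times the initial value, then $L=\log K$. For the quadratic running loss without terminal penalty, we obtain the following ratios.

| Rule | $L=0$ | $L\to\infty$ |
|---|---|---|
| CURB | $2$ | $(1/2+o(1))L$ |
| Best rule for the class | $\rho_*\in[13/12,\,9/8]$ | $(2+o(1))L/\log L$ |

Lemma 3 specifies $\rho_*$ exactly. We also find the asymptotic trade-off between the two columns. Among rules with ratio at most $R$ for $L=0$, the best ratio at growth $L$ is $(2+o(1))L/\log R$, as $R\to\infty$ with $L\ge R$. It follows that the linear dependence of CURB on $L$ is unavoidable for a rule that is not told $L$.

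The upper bounds rest on two technical ideas.

I. For rules driven by accumulated misinformation, no supermartingale is harder than a constant rate that ends at an unknown time.

II. For growing stories, a Hardy-type inequality limits how much any adapted policy can gain by acting early.

### 1.1 Related work

The closest work is [1], whose model and running loss we use. That paper states that CURB is exactly optimal. However, its candidate cost-to-go does not satisfy its terminal condition, and Section 4.2 shows that the statement fails in general. Tschiatschek et al. [2] learn the accuracy of flagging users. Gocmen et al. [3] schedule content review with evolving holding costs and prove asymptotic optimality when the Markov dynamics are known.

For known dynamics, Hobson and Zeng [4] study stopping problems with a cost on the rate of stopping opportunities. After a change of variable, our objective has the form used in optimal liquidation. Schied [5] solves such problems through superprocesses, for known Markov dynamics under integrability conditions. Our proofs never compute the informed optimum of a stochastic story.

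Our criterion is that of agnostic control, where Carruth et al. [6] obtain a bounded ratio for a linear system with one unknown coefficient. Goel and Wierman [7] give competitive bounds for quadratic costs revealed online, assuming that the state cost is bounded away from zero. That assumption fails for a dying story.

Finally, we borrow several ideas from online algorithms. Drawing a random budget and equalizing the ratio over lifetimes come from randomized ski rental [8], the analogue of our problem with a linear loss. Balancing the two terms of the loss, as CURB does, also gives a ratio of 2 in speed scaling [9]. Our trade-off is in the spirit of those between consistency and robustness [10]. We know of no earlier determination of the ratios above.

## 2 Problem formulation

We first recall the model of [1] and rewrite its cost. We then define the growth classes and state the model-free problem. Logarithms are natural.

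### 2.1 Story representation

A story is posted at time $0$. While it is unchecked, exposures arrive with intensity $\lambda_t$, each is reshared with probability $r_t$, and further exogenous posts arrive with a bounded intensity $h(t)$. The intensity $\lambda$ jumps by $\gamma$ at each post or reshare and decays at rate $\omega$ in between. In [1], $r_t$ is constant.

Each exposed user flags the story with a hidden probability $\theta\sim\mathrm{Beta}(\alpha,\beta)$. Let $p_1$ and $p_0$ be the probabilities of misinformation given a flag and given no flag. After $N^e_t$ exposures and $N^f_t$ flags, the estimated rate of misinformation is

$$\hat\lambda_t=\Big[p_0+(p_1-p_0)\frac{\alpha+N^f_t}{\alpha+\beta+N^e_t}\Big]\lambda_t .$$

Given a cost parameter $q>0$ and a horizon $t_f\le\infty$, we put $X_t=q^{-1/2}\hat\lambda_t\mathbf 1_{t<t_f}$.

More generally, a *story* is any nonnegative, integrable, càdlàg process $X$ adapted to an observed history $(\mathcal H_t)$ that satisfies the usual conditions. It describes what happens if no check takes place.

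### 2.2 Fact checking process

The check occurs with an adapted intensity $u_t$. Until then, loss accrues at rate $\frac12\hat\lambda_t^2+\frac12qu_t^2$. CURB is the choice $u=X$.

Let $\psi_t=\exp(-\frac12\int_0^tu)$, so that $\psi_t^2$ is the conditional probability that the story is still unchecked. The expected loss, divided by $q$, is

$$C(\psi)=\mathbb E\int_0^\infty\Big(\tfrac12X_t^2\psi_t^2+2\dot\psi_t^2\Big)dt. \tag{1}$$

A *schedule* is an adapted, nonnegative, nonincreasing, locally absolutely continuous process $\psi$ with $\psi_0=1$. It may reach zero, which means that the check is certain by that time. The informed optimum is $\mathrm{OPT}(X)=\inf_\psi C(\psi)$. We use no terminal penalty, except where one is explicitly mentioned.

### 2.3 Growth of the rate of misinformation

For $L\ge0$, let $\mathcal G_L$ be the class of stories such that

$$\mathbb E[X_t\mid\mathcal H_s]\le (t/s)^L X_s\qquad\text{for all }0<s\le t. \tag{2}$$

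These classes increase with $L$. The class $\mathcal G_0$ consists of the nonnegative supermartingales, which we call *non-viral* stories. Their paths may still grow very large.

**Proposition 1.** *In the model of Section 2.1, $X\in\mathcal G_L$ whenever*
$$\gamma h(t)+(\gamma r_t-\omega)\lambda_t\le L\lambda_t/t\qquad\text{for }0<t<t_f .$$

*Proof.* Put $W=p_0+(p_1-p_0)\theta\in[0,1]$, so that $\hat\lambda_t=\mathbb E[W\lambda_t\mid\mathcal H_t]$. The left side of the hypothesis is the drift of $\lambda$ in the history enlarged by $W$. Hence $t^{-L}W\lambda_t\mathbf 1_{t<t_f}$ is a supermartingale in that filtration. Conditioning on the observed history gives (2). ∎

The proof also applies to other correctly specified Bayesian models of flagging, provided the drift bound holds given $W$. Three special cases are useful.

- If $h=0$ and $r$ is constant, we may take $L=t_f(\gamma r-\omega)^+$. In particular, $L=0$ works at every horizon when $\gamma r\le\omega$.
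- If $h=0$ and $r_t$ is deterministic and nonincreasing, we may take $L=\int_0^{t_f}(\gamma r_t-\omega)^+dt$ when this is finite. This is the logarithm of the peak amplification of $\mathbb E\lambda_t$.
- If $\lambda_0>0$ and $t_f<\infty$, some finite $L$ always works, since $\lambda_t\ge\lambda_0e^{-\omega t}$. With exogenous posts, it may be large.

### 2.4 The model-free scheduling problem

A *rule* maps the history observed so far, including the path of $X$, to a schedule. It may use private randomness, but it is not given the law or the horizon of the story.

The competitive ratio $\mathrm{CR}_L$ of a rule is the least $\rho$ such that its cost is at most $\rho\,\mathrm{OPT}(X)$ for every $X\in\mathcal G_L$. We seek

$$\rho_L=\inf_{\text{rules}}\mathrm{CR}_L,\qquad \rho_L(R)=\inf_{\text{rules with }\mathrm{CR}_0\le R}\mathrm{CR}_L .$$

## 3 Proposed algorithm

Our rules depend on the story only through its accumulated misinformation $A_t=\int_0^tX_s\,ds$. We analyze them for one non-viral story, then for one viral story, and then for several stories.

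**Definition.** A *profile* is a nonincreasing Lipschitz function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=1$. Its *budget rule* is $\psi_t=\varphi(A_t)$.

Write $c_\varphi=\frac12\varphi^2+2\varphi'^2$ and $v=-2\varphi'/\varphi$. The budget rule has intensity $u_t=v(A_t)X_t$ and cost

$$\mathbb E\int_0^\infty X_t^2\,c_\varphi(A_t)\,dt. \tag{3}$$

> **Algorithm 1: the budget rule with profile $\varphi$.**
> 1. Draw $B$ with $\mathbb P(B>s)=\varphi(s)^2$, independently of the story.
> 2. Update $X_t$ and $A_t$ as events arrive.
> 3. Send the story for fact checking when $A_t$ reaches $B$.

In the model of Section 2.1, $X$ decays exponentially between events, so each update takes constant time. CURB is the case $v\equiv1$, in which $B$ is exponential.

### 3.1 Optimizing for one non-viral story

We first compute the ratio of every budget rule on $\mathcal G_0$.

**Lemma 2.** *The budget rule with profile $\varphi$ has*
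$$\mathrm{CR}_0=\sup_{T>0}\frac{\int_0^Tc_\varphi(s)\,ds}{\tanh(T/2)} .$$

*Proof.* Fix a path of $X$ that is positive on $[0,t)$, and put $k_s=\tanh((A_t-A_s)/2)$. Since $\dot k=-X(1-k^2)/2$, every schedule satisfies

$$\tfrac12X\psi^2+\frac{2\dot\psi^2}{X}+\frac{d}{ds}(k\psi^2)=\frac{(Xk\psi+2\dot\psi)^2}{2X}.$$

Integrating gives

$$\int_0^t\Big(\tfrac12X\psi^2+\frac{2\dot\psi^2}{X}\Big)ds\ \ge\ \tanh(A_t/2). \tag{4}$$

For the story $X=\mathbf 1_{[0,T)}$, equality holds at $t=T$ with $\psi_s=\cosh((T-s)/2)/\cosh(T/2)$. This story lies in $\mathcal G_0$, its optimum is $\tanh(T/2)$, and the rule pays $\int_0^Tc_\varphi$. Thus $\mathrm{CR}_0$ is at least the supremum.

Conversely, call the supremum $\rho$ and suppose it is finite. Take $X\in\mathcal G_0$ and any schedule $\psi$ of finite cost. Let $\sigma_n=n\wedge\inf\{t:X_t\notin(1/n,n)\}$. For $t\le\sigma_n$, define

$$G_t=\rho\int_0^t\Big(\tfrac12X\psi^2+\frac{2\dot\psi^2}{X}\Big)ds-\int_0^{A_t}c_\varphi(s)\,ds .$$

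By (4), $G\ge0$. Also $\mathbb E\int_0^{\sigma_n}|\dot G|\,dt<\infty$. Lemma 12 in the Appendix gives $\mathbb E\int_0^{\sigma_n}X\dot G\,dt\ge0$, and therefore

$$\mathbb E\int_0^{\sigma_n}X_t^2c_\varphi(A_t)\,dt\le\rho\,C(\psi).$$

The times $\sigma_n$ increase to the first time at which $X$ or its left limit vanishes. A nonnegative supermartingale is zero from that time on. By monotone convergence, (3) is at most $\rho\,C(\psi)$. ∎

Next, we look for a profile whose ratio is the same for every $T$. Put $y(s)=\tanh(s/2)$. For a positive $C^1$ function $v$, let $\varphi=\exp(-\frac12\int_0^s v)$ and $U=v^2$. Then $c_\varphi=\frac12\varphi^2(1+U)$, so $c_\varphi/y'$ equals $1+U(0)$ at $s=0$ and

$$\frac{d}{ds}\log\frac{c_\varphi}{y'}=\frac{U'-F(s,U)}{1+U},\qquad F(s,U)=(1+U)\big(\sqrt U-y(s)\big). \tag{5}$$

**Lemma 3.** *Let $U_b=y+b(1-y)^2$. The equation $U'=F(s,U)$ has an increasing solution $U_*$ on $[0,\infty)$ with $U_{1/12}\le U_*\le U_{1/8}<1$. In particular,*
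$$\rho_*:=1+U_*(0)\in[13/12,\ 9/8].$$

*Proof.* Put $z=1-y\in(0,1]$. Using $y'=z(2-z)/2$, we find

$$F(s,U_b)-U_b'=(1+U_b)\sqrt{U_b}-D,\qquad D=2-2z+(\tfrac12-b)z^2 .$$

For $b<1/2$ we have $D>0$, so this difference has the sign of

$$\frac{(1+U_b)^2U_b-D^2}{z^2}=(12b-1)+(1-14b)z+(4b+4b^2-\tfrac14)z^2-3b^2z^3+b^3z^4 .$$

For $b=1/12$, the polynomial is $-\frac z6+\frac{z^2}9-\frac{z^3}{48}+\frac{z^4}{1728}$, which is negative on $(0,1]$. For $b=1/8$, it is $\frac12-\frac34z+\frac5{16}z^2-\frac3{64}z^3+\frac1{512}z^4$. This decreases on $[0,1]$ to $9/512$, so it is positive.

Solutions therefore cross $U_{1/8}$ upwards and $U_{1/12}$ downwards, and the strip between these curves is invariant in backward time. Solve backwards from $U(n)=U_{1/8}(n)$, and take a subsequence along which the values at $0$ converge. Since $F$ is Lipschitz in $U$ on $[1/12,1]$, these solutions converge locally uniformly to a solution $U_*$ in the strip. There $U_*>y^2$, so $U_*'>0$. ∎

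Let $v_*=\sqrt{U_*}$, and let $\varphi_*$ be the corresponding profile.

**Theorem 4.** *On non-viral stories, the intensity $u_t=v_*(A_t)X_t$ has $\mathrm{CR}_0=\rho_*$. The explicit intensity*
$$u_t=X_t\sqrt{y_t+\tfrac18(1-y_t)^2},\qquad y_t=\tanh(A_t/2),$$
*has $\mathrm{CR}_0=9/8$.*

*Proof.* By (5), $c_{\varphi_*}=\rho_*y'$. For $U=U_{1/8}$, the function $c_\varphi/y'$ starts at $9/8$ and decreases. Lemma 2 gives both claims. ∎

The optimal rule starts at about one third of the intensity of CURB and approaches it as misinformation accumulates. Theorem 10 shows that no rule does better, which also shows that $U_*$ is unique. A series evaluation gives $\rho_*\approx1.107$; this approximation is not certified and is not used below.

### 3.2 Optimizing for one viral story

When $L>0$, an informed schedule can gain by acting while $X$ is still small. The next lemma bounds this gain.

**Lemma 5.** *Let $c=c_\varphi$ and $g(s)=\int_s^\infty c$. Suppose that $\mu=\int_0^\infty s\,c(s)\,ds$ is finite and that $g^2\le\Gamma c$. Then the budget rule satisfies, for every $L\ge0$,*
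$$\mathrm{CR}_L\le 2\|c\|_\infty+\tfrac12\Big(\sqrt\Gamma+\sqrt{\Gamma+L\mu}\Big)^2 .$$

*Proof.* Take $X\in\mathcal G_L$ and a schedule $\psi$ of finite cost. Write $C(\psi)=P+2Q$, where $P=\frac12\mathbb E\int X^2\psi^2dt$ and $Q=\mathbb E\int\dot\psi^2dt$. Let $\sigma_n=n\wedge\inf\{t:X_t\ge n\}$ and

$$S_n=\mathbb E\int_0^{\sigma_n}X^2(1-\psi)^2c(A)\,dt<\infty .$$

Lemma 12, applied to $G=(1-\psi)^2g(A)$, gives

$$S_n\le2\,\mathbb E\int_0^{\sigma_n}X(1-\psi)|\dot\psi|\,g(A)\,dt+L\,\mathbb E\int_0^{\sigma_n}\frac{(1-\psi_t)^2}{t}X_t\,g(A_t)\,dt .$$

By Cauchy–Schwarz and $g^2\le\Gamma c$, the first term is at most $2\sqrt{\Gamma S_nQ}$. For the second, every path satisfies

$$\frac{(1-\psi_t)^2}{t}\le\int_0^\infty\dot\psi_s^2\,ds,\qquad \int_0^\infty X_t\,g(A_t)\,dt\le\int_0^\infty g=\mu .$$

Hence $S_n\le2\sqrt{\Gamma S_nQ}+L\mu Q$. Solving this inequality gives $\sqrt{S_n}\le M\sqrt Q$, where $M=\sqrt\Gamma+\sqrt{\Gamma+L\mu}$.

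Let $n\to\infty$ and write $1=\psi+(1-\psi)$ in (3). The Minkowski and Cauchy–Schwarz inequalities give

$$\Big(\mathbb E\int_0^\infty X^2c(A)\,dt\Big)^{1/2}\le\sqrt{2\|c\|_\infty P}+M\sqrt Q\le\sqrt{\big(2\|c\|_\infty+\tfrac12M^2\big)(P+2Q)} .\qquad∎$$

For large $L$, the leading term is $L\mu/2$. To make $\mu$ small, we use the logarithmic cutoff familiar from planar capacity estimates.

**Theorem 6.** *Let $K=\sqrt R$, $\ell=\log(1+K)$, and*
$$\varphi(s)=\Big(1-\frac{\log(1+Ks)}{\ell}\Big)^+ .$$
*For all sufficiently large $R$, this budget rule has $\mathrm{CR}_0\le R$ and, uniformly in $L\ge R$,*
$$\mathrm{CR}_L\le\frac{2L}{\log R}\Big(1+O\Big(\frac1{\log R}\Big)\Big).$$

*Proof.* Both $c$ and $g$ vanish beyond $s=1$. On $(0,1)$, put $d=|\varphi'|=K/(\ell(1+Ks))$. From $\varphi=\ell^{-1}\log\frac{1+K}{1+Ks}$ we obtain $\varphi\le d$ and $\varphi\le\ell^{-1}\log(1/s)$.

The first bound gives $2d^2\le c\le\frac52d^2$, and integrating gives $g\le5d/(2\ell)$. Thus $\|c\|_\infty\le5R/(2\ell^2)$, and we may take $\Gamma=25/(8\ell^2)$. The second bound gives

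$$\mu\le\frac{2}{\ell^2}\int_0^1\frac{K\,ds}{1+Ks}+\frac1{2\ell^2}\int_0^1s\log^2(1/s)\,ds=\frac2\ell+\frac1{8\ell^2}.$$

By Lemma 5, $\mathrm{CR}_0\le(5R+25/4)/\ell^2$, which is at most $R$ for large $R$. For $L\ge R$, the same lemma gives $\mathrm{CR}_L\le L/\ell+O(L/\ell^2)$. Finally, $\ell\ge\frac12\log R$. ∎

**Terminal penalties.** All upper bounds for budget rules remain valid if a story still unchecked at $t_f$ pays a penalty $\phi(\hat\lambda_{t_f})$ with $0\le\phi(x)\le\sqrt q\,x$, provided $\hat\lambda$ satisfies (2) up to and including $t_f$.

To see this, continue $X$ from $t_f$ at the constant level $\xi=\phi(\hat\lambda_{t_f})/q$. The extended story is in $\mathcal G_L$. By (4), every continuation costs at least $\xi\psi_{t_f}^2$, which is the normalized penalty, and $u=\xi$ costs exactly that. Replacing the penalty by this continuation thus preserves the optimum and does not lower the rule's cost.

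### 3.3 Optimizing for multiple stories

As in [1], suppose that the stories are independent, that each has its own parameter $q$, and that their losses add.

**Corollary 7.** *If every story belongs to $\mathcal G_L$, running a budget rule separately on each story costs at most $\mathrm{CR}_L$ times the optimal joint policy.*

*Proof.* Fix one story. Enlarge its history by the other stories and by the independent randomness that generates their checks. Condition (2) is preserved, and any joint policy induces a schedule for this story in the enlarged history. Apply the single-story guarantee and sum. ∎

## 4 Worst-case evaluation

We now evaluate the baselines and prove that the guarantees of Section 3 are sharp. The evaluation is analytical. The lower bounds for general rules hold even if the rule knows everything about the story except its lifetime.

### 4.1 Instance description and setup

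Fix $a\in\{0,1\}$ and $x_0>0$, and put $x(t)=x_0e^{at}$. In the model of Section 2.1, take

$$h=0,\qquad p_0=p_1>0,\qquad \omega=1,\qquad r=\tfrac12,\qquad \gamma=2(1+a).$$

Start with $n$ posts, and choose $q$ so that $Z=q^{-1/2}\hat\lambda$ has $Z_0=x_0$. Then $Z$ has jumps of size $x_0/n$ and mean $x(t)$. Its variance $V$ solves $V'=2aV+(1+a)x_0x(t)/n$ with $V(0)=0$. For each fixed $\bar T$, it follows that

$$\delta_n:=\tfrac12\int_0^{\bar T}\mathbb E\,|Z_t^2-x(t)^2|\,dt\longrightarrow0 .$$

Our instances are $X_t=Z_t\mathbf 1_{t<T}$, where the lifetime $T\le\bar T$ is independent of the cascade and is observed only when it ends. For deterministic $T$, this is the model of [1] with $t_f=T$. For a deterministic schedule $f$, put

$$J_T(f)=\int_0^{\bar T}\mathbb P(T>t)\Big(\tfrac12x^2f^2+2\dot f^2\Big)dt .$$

**Lemma 8.** *For each rule and each $n$, there is a deterministic schedule $f_n$ such that, for every law of $T$, the rule costs at least $J_T(f_n)-\delta_n$. Moreover, $\mathrm{OPT}(X)\le\inf_fJ_T(f)+\delta_n$.*

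*Proof.* Let $\psi$ be the rule's schedule on the uncut cascade. It is independent of $T$, and the rule follows it until $T$. Replacing $Z^2$ by $x^2$ changes the cost by at most $\delta_n$. Jensen's inequality then gives the first claim with $f_n=\mathbb E\psi$. For the second, follow $f$ until $T$ and stay constant afterwards. ∎

We will use one instance twice. For large $L$, the *viral instance* has $a=1$, $x(t)=Le^{t-L}$ and $T=\bar T=L$. It lies in $\mathcal G_L$, because $t-s\le L\log(t/s)$ for $0<s\le t\le L$. Taking $f(t)=(1-t/t_0)^+$ with $t_0=L-2\log L$ gives

$$\mathrm{OPT}\le\varepsilon_L+\delta_n,\qquad \varepsilon_L:=\frac2{t_0}+\frac1{4L^2}=\frac{2+o(1)}{L}. \tag{6}$$

### 4.2 Baselines

**Proposition 9.** *CURB has $\mathrm{CR}_0=2$ and*
$$\big(\tfrac12-o(1)\big)L\le\mathrm{CR}_L\le\tfrac12L+\sqrt{L+1}+3,$$
*where the upper bound holds for every $L$. Among the rules $u=\kappa X$, the least $\mathrm{CR}_0$ is $5/4$, attained at $\kappa=1/2$.*

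*Proof.* For $u=\kappa X$, we have $\int_0^Tc_\varphi=(1+\kappa^2)(1-e^{-\kappa T})/(2\kappa)$. The quotient in Lemma 2 tends to $1+\kappa^2$ as $T\to0$, and to $(1+\kappa^2)/(2\kappa)$ as $T\to\infty$. The second limit exceeds $5/4$ when $\kappa<1/2$. When $\kappa\ge1/2$,

$$\frac{1-e^{-\kappa T}}{2\kappa}\le1-e^{-T/2}\le\tanh(T/2),$$

so $\mathrm{CR}_0=1+\kappa^2$.

For CURB, $c(s)=e^{-s}$, and Lemma 5 applies with $\|c\|_\infty=\Gamma=\mu=1$. This gives the upper bound. On the viral instance, Fatou's lemma shows that its cost has lower limit, as $n\to\infty$, at least

$$\int_0^Lx(t)^2e^{-\int_0^tx}\,dt=\int_0^{L-x_0}(x_0+s)e^{-s}\,ds .$$

This tends to $1$ as $L\to\infty$. Comparing with (6) gives the lower bound. ∎

The schedule used in (6) checks the story before the horizon. The lower bound of $(\frac12-o(1))L$ therefore also holds with the quadratic terminal penalty of [1].

### 4.3 Solution quality for non-viral stories

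**Theorem 10.** *Every rule has $\mathrm{CR}_0\ge\rho_*$. Hence $\rho_0=\rho_*$.*

*Proof.* Suppose a rule has finite ratio $\rho$. Use the instances with $a=0$, $x_0=1$ and deterministic $T\le\bar T$, all of which lie in $\mathcal G_0$. Put $\eta_n=(1+\rho)\delta_n$. Lemma 8 and the equality case of (4) give

$$\int_0^Tc_{f_n}\le\rho\,y(T)+\eta_n\qquad\text{for all }T\le\bar T, \tag{7}$$

where $c_f=\frac12f^2+2\dot f^2$. Since $f_n$ is nonincreasing, this implies $f_n(\bar T)^2\le2(\rho+\eta_n)/\bar T$.

We average (7) with a weight for which $\varphi_*$ is the best response. Define $w$ by $w(0)=1$ and $(wv_*)'=\frac12w(v_*^2-1)$. Then $wv_*$ is positive and decreasing. Since $v_*$ increases, $w$ decreases as well. For every deterministic schedule $f$,

$$w\,c_f+(wv_*f^2)'=\tfrac12w\,(v_*f+2f')^2,$$

and the right side vanishes for $f=\varphi_*$. Integrate this identity for $f_n$ and for $\varphi_*$. Using $wv_*\le1$ and $c_{\varphi_*}=\rho_*y'$, we obtain

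$$\int_0^{\bar T}w\,c_{f_n}\ge v_*(0)-f_n(\bar T)^2,\qquad \rho_*\int_0^{\bar T}w\,y'\le v_*(0).$$

The function $w\mathbf 1_{[0,\bar T)}$ is a probability mixture of the indicators $\mathbf 1_{[0,T)}$ with $T\le\bar T$. Averaging (7) over this mixture yields

$$v_*(0)-\frac{2(\rho+\eta_n)}{\bar T}\le\frac{\rho}{\rho_*}\,v_*(0)+\eta_n .$$

Let $n\to\infty$ and then $\bar T\to\infty$. Since $v_*(0)>0$, we conclude that $\rho\ge\rho_*$. Theorem 4 gives the matching upper bound. ∎

### 4.4 Solution quality for viral stories

The next bound uses the fact that the beginning of a viral story can look exactly like a non-viral story that happens to survive.

**Theorem 11.** *As $R\to\infty$, uniformly in $L\ge R$,*
$$\rho_L(R)=(2+o(1))\frac{L}{\log R}.$$
*Consequently, $\rho_L=(2+o(1))L/\log L$ as $L\to\infty$, and every fixed rule has $\liminf_{L\to\infty}\mathrm{CR}_L/L>0$.*

*Proof.* Theorem 6 gives the upper bound. For the lower bound, take a rule with $\mathrm{CR}_0\le R$ and the cascade of the viral instance. Define $t_1$ and $t_2$ by

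$$x(t_1)=\frac1{\sqrt R\,\log R},\qquad x(t_2)=1 .$$

For large $R$ and all $L\ge R$, we have $0<t_1<t_2<L$. The gap is $\Delta=t_2-t_1=\frac12\log R+\log\log R$.

First, give this cascade a lifetime with $\mathbb P(T>t)=e^{-t}\mathbf 1_{t<t_1}$. The risk of ending cancels the expected growth, so the resulting story lies in $\mathcal G_0$. Never checking it costs at most $\frac12x_0^2e^{t_1}+\delta_n$. By Lemma 8,

$$2\int_0^{t_1}e^{-t}\dot f_n^2\,dt\le\tfrac12Rx_0^2e^{t_1}+(1+R)\delta_n .$$

Cauchy–Schwarz gives $(1-f_n(t_1))^2\le e^{t_1}\int_0^{t_1}e^{-t}\dot f_n^2\,dt$. Hence

$$\limsup_{n\to\infty}\,(1-f_n(t_1))^2\le\tfrac14R\,x(t_1)^2=\frac1{4\log^2R}. \tag{8}$$

Next, give the cascade the lifetime $T=L$. Lemma 8 applies with the same $f_n$. For large $R$, we have $\frac12\int_{t_1}^{t_2}x^2=\frac14(1-x(t_1)^2)\ge\frac18$. Monotonicity of $f_n$ and two applications of Cauchy–Schwarz give

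$$J_L(f_n)\ge\tfrac18f_n(t_2)^2+\frac2\Delta\big(f_n(t_1)-f_n(t_2)\big)^2\ge\frac{f_n(t_1)^2}{8+\Delta/2}.$$

Let $n\to\infty$ with $R$ and $L$ fixed. By (6) and (8),

$$\mathrm{CR}_L\ge\frac{\big(1-1/(2\log R)\big)^2}{(8+\Delta/2)\,\varepsilon_L}=(2-o(1))\frac L{\log R},$$

uniformly in $L\ge R$.

To obtain $\rho_L$, take $R=L$. A rule either has $\mathrm{CR}_L>L$, or has $\mathrm{CR}_0\le\mathrm{CR}_L\le L$, in which case the bound just proved applies. For the last claim, fix a large $R\ge\mathrm{CR}_0$ and let $L\to\infty$. If $\mathrm{CR}_0$ is infinite, so is every $\mathrm{CR}_L$. ∎

## 5 Conclusions

Under the quadratic running loss, a non-viral story can be scheduled without a model at a cost at most 12.5% above the informed optimum, and the exact worst-case factor is $\rho_*$. For viral stories, the value of a model is unbounded. The best ratio is asymptotically $2L/\log L$ when the growth bound is known, and linear in $L$ otherwise. In each case, it suffices to track accumulated misinformation and draw one random budget.

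Several questions remain. We determine $\rho_L$ only at $L=0$ and asymptotically, and we do not claim that the logarithmic rule improves on CURB at moderate $L$. Our guarantees take the estimated rate as given, so they do not address errors in that estimate. Persistent exogenous posting can make $L$ large and may need a different growth condition. Finally, a shared pool of reviewers would couple the stories, which the additive loss does not capture.

## Appendix

**Lemma 12.** *Let $X\in\mathcal G_L$, and let $\sigma$ be a bounded stopping time such that $X$ is bounded by a constant on $[0,\sigma)$. Let $G$ be adapted, nonnegative and absolutely continuous on $[0,\sigma]$, with $G_0=0$ and $\mathbb E\int_0^\sigma|\dot G|\,dt<\infty$. Then*
$$\mathbb E\int_0^\sigma X_t\Big(\dot G_t+\frac LtG_t\Big)dt\ge0 .$$

*Proof.* Fix $\epsilon>0$. By (2), $Y_t=t^{-L}X_t$ is a supermartingale for $t\ge\epsilon$. The stochastic integral

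$$I_t=\int_{(\epsilon,t]}\mathbf 1_{s\le\sigma}\,s^LG_s\,dY_s$$

has a nonnegative, locally bounded, predictable integrand, so it is a local supermartingale. It vanishes on $\{\sigma\le\epsilon\}$. On $\{\sigma>\epsilon\}$, integration by parts gives

$$I_t=X_{t\wedge\sigma}G_{t\wedge\sigma}-X_\epsilon G_\epsilon-\int_\epsilon^{t\wedge\sigma}X_s\Big(\dot G_s+\frac LsG_s\Big)ds .$$

The first term is nonnegative. The other two are bounded in absolute value by a constant multiple of $\int_0^\sigma|\dot G|\,ds$, which is integrable. Fatou's lemma therefore gives $\mathbb EI_t\le0$. Taking $t$ larger than the bound on $\sigma$, we obtain

$$\mathbb E\Big[\mathbf 1_{\sigma>\epsilon}\int_\epsilon^\sigma X_s\Big(\dot G_s+\frac LsG_s\Big)ds\Big]\ge-\mathbb E\big[\mathbf 1_{\sigma>\epsilon}X_\epsilon G_\epsilon\big].$$

Let $\epsilon\to0$. The right side tends to zero by dominated convergence. On the left, dominated convergence applies to the term in $\dot G$ and monotone convergence to the term in $G$. ∎
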